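# Statistical Learnability of Generalized Additive Models based on Monotone Invariance Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation regularization of a generalized additive model (GAM) is unaffected by monotone transformations of the explanatory variables. Matsushima (2018) showed that it gives Rademacher complexity $O(\sqrt{\log p/m})$ for $m$ samples in dimension $p$. We ask whether one regularizer can subsume all those with these two properties, and at what price. We show that the union of all such classes is, up to constants, the ball of a single norm, which we call Brownian variation. The GAM based on this ball has Rademacher complexity of exact order $\min\{1,\sqrt{(\log p+\sqrt{\log m})/m}\}$. A universal invariant regularizer therefore keeps the rate of total variation precisely when $\log p\gtrsim\sqrt{\log m}$. The proof shows that the complexity of any invariant class on the line exceeds that of its most complex orbit by a factor $O((\log m)^{1/4})$, and that this factor is optimal.

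## 1 Introduction

We study predictors of the form
$$h(\mathbf x)=\sum_{j=1}^p f_j(x_j),\qquad \mathbf x\in\mathbb R^p,$$
known as generalized additive models (Hastie and Tibshirani, 1986). Matsushima (2018) regularized the *weight functions* $f_j$ by their total variation (TV). This makes training invariant under monotone transformations of each variable, and he proved that it gives the same $\sqrt{\log p/m}$ complexity as $\ell_1$-regularized linear prediction.

Many other penalties are invariant, and TV is the most restrictive invariant norm (Frosini and Landi, 2009). We ask about the opposite extreme. *Is there a least restrictive invariant penalty with this rate?*

Let $\mathcal D$ be the space of bounded, right-continuous, compactly supported functions on $\mathbb R$. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $K,c>0$ denote universal constants.

**Definition 1.** The *orbit* of $f\in\mathcal D$ is $\mathcal O(f)=\{f\circ\varphi:\varphi\text{ is an increasing bijection of }\mathbb R\}$. A class $F\subset\mathcal D$ is *invariant* if it is a union of orbits. We put
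$${\rm GAM}_p(F)=\Big\{\mathbf x\mapsto\sum_{j=1}^p c_jf_j(x_j)\ :\ f_j\in F,\ \sum_j|c_j|\le1\Big\}.$$

If $F=\{\Omega\le C\}$ for a norm $\Omega$, this is the set of predictors with $\sum_j\Omega(f_j)\le C$.

**Definition 2.** The worst-case Rademacher complexity of a class $H$ is
$$R_m(H)=\sup_{\mathbf x_1,\dots,\mathbf x_m}\frac1m\,\mathbb E\sup_{h\in H}\Big|\sum_{i=1}^m\varepsilon_ih(\mathbf x_i)\Big|,$$
with independent uniform signs $\varepsilon_i$. The Gaussian complexity $G_m(H)$ uses independent standard Gaussians $\gamma_i$ instead. An invariant class $F$ is *$C$-admissible* if $R_m({\rm GAM}_p(F))\le C\sqrt{\log(ep)/m}$ for all $m,p\ge1$. It is *admissible* if this holds for some $C$.

**Definition 3.** Let $B$ be a standard Brownian motion. The *Brownian variation* of $f\in\mathcal D$ is
$${\rm BrV}(f)=\sqrt{\frac\pi2}\;\mathbb E\sup\Big|\sum_{i=1}^nf(z_i)(B_{t_i}-B_{t_{i-1}})\Big|,$$
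where the supremum is over all $n$, all $z_1\le\dots\le z_n$, and all $0=t_0\le\dots\le t_n=1$. We write $\mathcal B(C)=\{f\in\mathcal D:{\rm BrV}(f)\le C\}$.

Our main theorem (Theorem 2) identifies $\mathcal B(C)$, up to constants, with the union of all $C$-admissible classes, and shows that
$$R_m\big({\rm GAM}_p(\mathcal B(C))\big)\asymp C\min\Bigg\{1,\sqrt{\frac{\log p+\sqrt{\log (em)}}{m}}\Bigg\}.$$
So the answer depends on the dimension. When $p\ge e^{\sqrt{\log m}}$, Brownian variation subsumes every admissible penalty and keeps the rate of TV. For fixed $p$, no penalty does both.

The main step is a lower bound on the complexity of the orbit of an arbitrary function (Lemma 1). We prove it with a random change of variable adapted to the places and scales at which the function oscillates.

Section 2 gives basic properties of Brownian variation. Section 3 proves the technical lemmas, and Section 4 the main results. Section 5 discusses related work and tightness.

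## 2 Properties of Brownian Variation

First, we compare Brownian variation with TV.

**Property 1.** On the subspace of $\mathcal D$ where it is finite, ${\rm BrV}$ is a norm that is constant on orbits. Moreover,
$$2\|f\|_\infty\le{\rm BrV}(f)\le{\rm TV}(f).$$
In particular, ${\rm BrV}={\rm TV}$ on nonnegative unimodal functions.

*Proof.* Invariance, homogeneity and the triangle inequality follow from the definition. The range $\max B-\min B$ on $[0,1]$ has mean $2\sqrt{2/\pi}$. Taking the three values $0,f(z),0$ gives the lower bound. For the upper bound, put $v_i=f(z_i)$ and $v_0=v_{n+1}=0$, and let $b$ be the midpoint of the range of $B$. The sum in Definition 3 equals $\sum_{i=0}^n(v_i-v_{i+1})(B_{t_i}-b)$. Its absolute value is at most ${\rm TV}(f)$ times half the range. ∎

We now introduce notation used throughout. A *word* is a vector $v\in\mathbb R^n$. It is a *word of $f$* if $v_i=f(z_i)$ for some $z_1\le\dots\le z_n$. A *warp* of $v$ is a step function on $[0,1)$ that takes the values $v_1,\dots,v_n$ in this order on consecutive, possibly empty, intervals. Put
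$$X(u)=\int_0^1u\,dB,\qquad W(v)=\mathbb E\sup_{u\text{ warp of }v}X(u),\qquad w_N(v)=\frac1{\sqrt N}\,\mathbb E\max_\sigma\sum_{i=1}^N\gamma_iv_{\sigma(i)},$$
where $\sigma:\{1,\dots,N\}\to\{1,\dots,n\}$ is nondecreasing.

The quantity $w_N$ is obtained from $W$ by allowing jumps only at multiples of $1/N$. Hence $w_N\le W$, and $w_{2^rN}\uparrow W$ as $r\to\infty$ by continuity of $B$. Also, $\sqrt N\,w_N$ is nondecreasing and subadditive in $N$.

Second, Brownian variation measures the complexity of one orbit.

**Property 2.** We have $G_m(H)\asymp R_m(H)$ for every class $H$. For $f\in\mathcal D$, with $v$ ranging over the words of $f$,
$$\sqrt m\,R_m(\mathcal O(f))\asymp\sup_vw_m(v),\qquad {\rm BrV}(f)\asymp\sup_vW(v)\asymp\sup_m\sqrt m\,R_m(\mathcal O(f)).\tag{1}$$

*Proof.* Jensen's inequality gives $R_m\le\sqrt{\pi/2}\,G_m$. For the converse, let $r(k)=kR_k(H)$ and $r(0)=0$. This sequence is nondecreasing. Repeating each of $k$ sample points $j$ times, and applying the inequalities of Jensen and Khintchine, gives
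$$r(jk)\ge\sqrt{j/2}\;r(k).\tag{2}$$
Thus $r(k)\le2\sqrt{k/m}\,r(m)$ for $k\le m$. Writing $\gamma_i=\varepsilon_i\int_0^\infty\mathbf 1\{|\gamma_i|>t\}\,dt$, we obtain
$$mG_m(H)\le\int_0^\infty\mathbb E\,r(\#\{i:|\gamma_i|>t\})\,dt\le2r(m)\int_0^\infty\mathbb P(|\gamma_1|>t)^{1/2}dt\lesssim r(m).$$

On a sorted sample, each member of $\mathcal O(f)$ gives a word of $f$ of length $m$. If the sample points are distinct, right-continuity shows that every such word is a limit of these. In this supremum and in Definition 3, the $z_i$ may be taken rational. By monotone convergence, $\sqrt m\,G_m(\mathcal O(f))$ and $\sqrt{2/\pi}\,{\rm BrV}(f)$ are therefore the suprema over $v$ of the versions of $w_m(v)$ and $W(v)$ with absolute values inside.

Every word of $f$ extends to one containing $0$. For such a word, symmetry shows that removing the absolute values costs a factor of at most two. Since $W=\sup_mw_m$, (1) follows. ∎

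Third, a word of length $n$ needs only $n$ time steps. Define the quadratic variation
$$V_2(v)=\max_{i_0<\dots<i_k}\Big(\sum_j(v_{i_j}-v_{i_{j-1}})^2\Big)^{1/2},$$
and let $V_2(f)$ be its supremum over the words of $f$.

**Property 3.** For $v\in\mathbb R^n$, we have $V_2(v)\lesssim w_n(v)\le W(v)\lesssim w_n(v)$.

*Proof.* Assume $V=V_2(v)>0$, and let $\Delta_j=v_{i_j}-v_{i_{j-1}}$ attain it. Form consecutive time blocks of $n_j=\lceil n\Delta_j^2/V^2\rceil$ steps. Their total length is at most $2n$. On block $j$, use the better of the two constants $v_{i_{j-1}}$ and $v_{i_j}$. This gives
$$2\sqrt n\,w_n(v)\ge\sqrt{2n}\,w_{2n}(v)\ge\sum_j|\Delta_j|\sqrt{n_j/2\pi}\ge V\sqrt{n/2\pi}.$$

For a nondecreasing $\sigma$ on $2N$ steps, replace $\sigma(2i)$ by $\sigma(2i-1)$ for every $i$. The vector $(v_{\sigma(i)})_i$ moves by at most $V$ in Euclidean norm, and there are at most $\binom{2N+n}{n}$ maps $\sigma$. The Gaussian maximal inequality gives
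$$w_{2N}(v)\le w_N(v)+V\sqrt{\frac nN\log\frac{e(2N+n)}n}.$$
Summing over $N=2^rn$, $r\ge0$, yields $W(v)\le w_n(v)+KV\lesssim w_n(v)$. ∎

For example, the indicator of $k$ separated intervals has ${\rm TV}=2k$ but ${\rm BrV}\asymp\sqrt k$. Indeed, its word $(0,1,0,\dots,1,0)$ has $V_2=\sqrt{2k}$ and $w_{2k+1}\le\sqrt{2k+1}$.

Lastly, training is a finite-dimensional problem, as it is for TV.

**Property 4.** Minimizing $\sum_i\ell\big(\sum_jf_j(x_{ij}),y_i\big)+\lambda\sum_j{\rm BrV}(f_j)$ reduces to a problem in at most $mp$ real variables. That problem is convex if each $\ell(\cdot,y)$ is convex.

*Proof.* Let $z_1<\dots<z_n$ be the observed values of variable $j$, and let $z_{n+1}=z_n+1$. Replace $f_j$ by $\sum_if_j(z_i)\mathbf 1_{[z_i,z_{i+1})}$. The loss is unchanged. Every word of the new function is a word of $f_j$, so the penalty does not increase. ∎

## 3 Technical Lemmas

We use both halves of the majorizing measure theorem (Talagrand, 2014, Chapter 2). Let $\mathcal U$ be a compact set of step functions in $L^2[0,1)$, and let $d$ be the $L^2$ distance.

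* **(M1)** There are sets $\mathcal T_r\subset\mathcal U$, $r\ge0$, with $|\mathcal T_r|\le2^{2^r}$ and $\sup_{u\in\mathcal U}\sum_r2^{r/2}d(u,\mathcal T_r)\lesssim\mathbb E\sup_{\mathcal U}X$.
* **(M2)** If $\mathcal T_r\subset\mathcal U$ and $\log|\mathcal T_r|\lesssim2^r$, then $\mathbb E\sup_{\mathcal U}X\lesssim{\rm diam}\,\mathcal U+\sup_{u\in\mathcal U}\sum_r2^{r/2}d(u,\mathcal T_r)$.

Identify a word $v$ of length $2^L$ with its warp having equal steps. For a dyadic interval $I\subset[0,1)$, let $\bar v_I$ be the mean of $v$ on $I$, and put
$$s_I(v)=|I|^{-1}\|v-\bar v_I\|_{L^2(I)}.$$
Given $A>0$, call $I$ *active* if $s_I(v)>A$. Intervals of length at most $2^{-L}$ are never active.

For a dyadic interval $Q$, write $W(Q)$ for $W$ of the subword carried by $Q$. We need two elementary facts:
$$\sum_iW(Q_i)^2\le W(Q)^2\quad\text{for disjoint dyadic }Q_i\subset Q,\tag{3}$$
$$W(Q)^2\ge A^2|Q|/2\pi\quad\text{for active }Q.\tag{4}$$
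For (3), concatenate warps of the subwords on time intervals of lengths $\tau_i$ with $\sum\tau_i=1$. Brownian scaling gives $W(Q)\ge\sum_i\sqrt{\tau_i}\,W(Q_i)$, and we optimize over $\tau$. For (4), an active $Q$ carries two values that differ by at least $A\sqrt{|Q|}$, and we choose the better of these two constant warps.

**Lemma 1.** For every word $v$ of length $2^L$ and every $A>0$,
$$\sum_{I:\ s_I(v)>A}|I|\ \lesssim\ \big(W(v)/A\big)^{4/3}.$$

*Proof.* Let $M(Q)$ be the sum of the lengths of the active intervals contained in $Q$, and let $\Phi(Q)=|Q|^{1/3}(W(Q)/A)^{4/3}$. If disjoint dyadic $Q_i\subset Q$ have total length at most $\theta|Q|$, then (3) and Hölder's inequality give
$$\sum_i\Phi(Q_i)\le\theta^{1/3}\Phi(Q).\tag{5}$$
We prove $M(Q)\le K_0\Phi(Q)$ for a universal $K_0$, by induction from short intervals to long ones. For $|Q|\le2^{-L}$ we have $M(Q)=0$. If $Q$ is not active, apply the induction hypothesis to its two halves and use (5).

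Suppose $Q$ is active. Then $a=\Phi(Q)/|Q|\gtrsim1$ by (4). Let $n=\lfloor c_0^{-4/3}a\rfloor+1\lesssim a$, with $c_0$ from Lemma 2 below. This choice gives $W(Q)<c_0A\sqrt{|Q|}\,n^{3/4}$. Stretching $Q$ onto $[0,1)$ multiplies each $s_I$ by $\sqrt{|Q|}$. Lemma 2 therefore shows that the points lying in at least $n$ active subintervals of $Q$ have measure less than $|Q|/2$.

Let $Q_i$ be the active intervals contained in exactly $n+1$ active subintervals of $Q$, counting themselves. They are disjoint proper subintervals of total length less than $|Q|/2$. Hence
$$M(Q)\le n|Q|+\sum_iM(Q_i)\le K\Phi(Q)+2^{-1/3}K_0\Phi(Q).$$
Taking $K_0=K/(1-2^{-1/3})$ completes the induction. ∎

We now prove the lemma just used.

**Lemma 2.** Suppose that the points lying in at least $n\ge1$ active intervals form a set of measure at least $1/2$. Then $W(v)\ge c_0An^{3/4}$ for a universal $c_0>0$.

*Proof.* Applying (3) and (4) to the maximal active intervals gives $W(v)^2\ge A^2/4\pi$. This settles all $n$ below any fixed bound. We may therefore put $k=\lceil64\sqrt n\rceil$ and assume $n\ge20000k$.

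Let $\mathcal A$ consist of the active intervals contained in at most $n$ active intervals, counting themselves. Each point lies in at most $n$ members of $\mathcal A$, and $n/2\le\sum_{I\in\mathcal A}|I|\le n$. Write $h_l=2^{-l}$.

*Step 1: grouping the active intervals.* We form groups at levels $l=0,1,\dots$ in turn. Each group will have a support made of three parts.

At level $l$, cut $[0,1)$ at the endpoints of all parts created at earlier levels. In each resulting piece, list the members of $\mathcal A$ of length $h_l$ from left to right. Divide them into consecutive groups of $3k$, discarding fewer than $3k$. The *support* $S$ of a group is the smallest interval containing its members. Split $S$ into consecutive *parts* $S^1,S^2,S^3$, each containing $k$ members and having endpoints in $h_l\mathbb Z$. We denote the group itself by $S$ as well.

Supports at one level are disjoint. A later support is either disjoint from $S$ or contained in one part of $S$.

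Let $N_l$ be the number of groups at level $l$, and let $U=\sum_l3kh_lN_l$ be the total length of all their members. The discarded length is at most
$$\sum_l3kh_l\Big(1+4\sum_{l'<l}N_{l'}\Big)\le6k+4U.$$
So $n/2\le5U+6k$, and consequently $n/12\le U\le n$.

*Step 2: a random change of variable.* For each group $S$ at level $l$, let $\xi_S$ be uniform on $[0,4h_l]$, independently over groups. Put
$$\psi_S=\frac{\mathbf 1_{S^1}}{|S^1|}-\frac{\mathbf 1_{S^3}}{|S^3|}.$$
These functions are orthogonal, since each has mean zero and earlier ones are constant on its support. Also $\|\psi_S\|_2^2\le2/(kh_l)$.

Start with $\rho\equiv1$ and process the levels in order. When we reach $S$, the current $\rho$ is constant on $S$. Call $S$ *live* if this constant lies in $[3/4,5/4]$, and in that case add $\xi_S\psi_S$ to $\rho$. Each addition changes $\rho$ by at most $4/k\le1/4$. The final $\rho$ thus has values in $[1/2,3/2]$ and integral $1$. With $T(x)=\int_0^x\rho$, the function
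$$u=v\circ T^{-1}$$
is a random warp of $v$.

By orthogonality, for every outcome,
$$\|\rho-1\|_2^2\le\sum_lN_l\frac{32h_l}k=\frac{32U}{3k^2}\le\frac1{384}.$$
The set $\{|\rho-1|>1/4\}$ therefore has measure at most $1/24$. If $S$ is not live, then $\rho$ never changes on $S$ again, so $S$ lies in this set. The members of all such groups thus have total length at most $n/24$.

Let $N_l'$ be the number of live groups at level $l$. It depends only on the variables at earlier levels. For every outcome, we have shown
$$\sum_lN_l'h_l\ge\frac n{72k}.\tag{6}$$

*Step 3: the warp is rarely close to a given function.* Fix a level $l$, put $h=h_l$, and condition on the variables at all other levels. Let $S$ be a live group at level $l$.

For any group $S'$, the primitive $\int_0^x\psi_{S'}$ vanishes outside the interior of its support and equals $1$ on its middle part. Whether $S'$ is live depends only on the earlier groups containing it. It follows that the interval $T(S)$ is fixed by the conditioning, and that the restriction of $u$ to $T(S)$ is a function of $\xi=\xi_S$ alone. Denote this restriction by $u_\xi$, and the restriction of $T$ to $S$ by $T_\xi$.

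Since $\psi_S=0$ on $S^2$, the value of $\xi$ does not affect which groups inside $S^2$ are live. Hence
$$T_\xi(x)=T_0(x)+\xi\qquad(x\in S^2).\tag{7}$$

Put $\epsilon^2=kA^2h^2/32$. We claim that for every $y\in L^2[0,1)$, the set
$$\Xi=\{\xi\in[0,4h]:\|u_\xi-y\|_{L^2(T(S))}\le\epsilon\}$$
has measure at most $3h$.

Suppose not. For each $\delta\in[0,2h]$, the sets $\Xi$ and $\Xi-\delta$ lie in $[-2h,4h]$, so they intersect. Thus $\|u_{\xi+\delta}-u_\xi\|_{L^2(T(S))}\le2\epsilon$ for some $\xi$. Let $I$ range over the $k$ members of the group that lie in $S^2$. By (7),
$$\sum_I\int_{\{t:\ t,\,t+\delta\in T_0(I)\}}|u_0(t+\delta)-u_0(t)|^2\,dt\le4\epsilon^2.$$
Integrate over $\delta\in[0,2h]$. Since $|T_0(I)|\le2h$ and $T_0'\ge1/2$,
$$8h\epsilon^2\ \ge\ \frac12\sum_I\iint_{T_0(I)^2}|u_0(t)-u_0(t')|^2\,dt\,dt'\ \ge\ \frac18\sum_I\iint_{I^2}|v(x)-v(x')|^2\,dx\,dx'.$$
Each of the last integrals equals $2h^3s_I(v)^2>2h^3A^2$. So $8h\epsilon^2>kA^2h^3/4$, contrary to the choice of $\epsilon$. This proves the claim.

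Under the conditioning, the $N_l'$ events $\{\|u-y\|_{L^2(T(S))}>\epsilon\}$ are independent, and each has probability at least $1/4$. By Hoeffding's inequality, fewer than $N_l'/8$ of them occur with probability at most $e^{-N_l'/32}$. The intervals $T(S)$ are disjoint. Averaging over the later levels, we obtain
$$\mathbb P\big(d(u,y)\le D_l\ \big|\ \text{levels before }l\big)\le e^{-N_l'/32},\qquad D_l=\frac{Ah_l\sqrt{kN_l'}}{16}.\tag{8}$$

*Step 4: summing over levels.* Apply (M1) to the set of all warps of $v$. When $N_l'\ge64$, define $r(l)$ by $2^{r(l)}\le N_l'/64<2^{r(l)+1}$. Let $E_l$ be the event that $N_l'\ge64$ and $d(u,\mathcal T_{r(l)})>D_l$.

Condition on the levels before $l$, and suppose $N_l'\ge64$. By (8) and a union bound, $E_l$ fails with probability at most $(2/e^2)^{2^{r(l)}}<1/2$. On $E_l$ we have
$$2^{r(l)/2}d(u,\mathcal T_{r(l)})\gtrsim A\sqrt k\,N_l'h_l.$$

Among levels with the same value of $r(l)$, the numbers $N_l'$ agree within a factor of two, and the $h_l$ are distinct powers of two. The sum of $N_l'h_l\mathbf 1_{E_l}$ over these levels is therefore at most four times its largest term. Thus, for every outcome,
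$$W(v)\gtrsim\sum_r2^{r/2}d(u,\mathcal T_r)\gtrsim A\sqrt k\sum_lN_l'h_l\mathbf 1_{E_l}.$$
The levels with $N_l'<64$ contribute at most $128$ to (6). Taking expectations gives
$$W(v)\gtrsim A\sqrt k\Big(\frac n{72k}-128\Big)\ge\frac{An}{144\sqrt k}\gtrsim An^{3/4}.\qquad∎$$

The last lemma goes in the opposite direction. It adapts the matching bound of Leighton and Shor (1989), using the ellipsoid method of Talagrand (2014, Chapter 4).

**Lemma 3.** If $V_2(v)\le1$, then $w_m(v)\lesssim(\log em)^{3/4}$ for every $m$.

*Proof.* Put $\chi_i=V_2(v_1,\dots,v_i)^2\in[0,1]$. This sequence is nondecreasing, and $|v_i-v_j|^2\le|\chi_i-\chi_j|$. By Hölder extension, $v_i=g(\chi_i)$ for some $g$ satisfying $|g(x)-g(x')|^2\le|x-x'|$ on $[0,1]$.

It suffices to bound $\mathbb E\sup_aX(g\circ a)$ over nondecreasing $a:[0,1)\to[0,1]$ with $m$ equal steps. Rounding the values of $a$ down to multiples of $1/m$ changes this expectation by at most $1$. At most $4^m$ functions remain.

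Complete the graph of $a$ to a monotone curve from $(0,0)$ to $(1,1)$. Write it as $(s-q_a(s),\,s+q_a(s))$ for $s\in[0,1]$. Then $q_a$ is $1$-Lipschitz and vanishes at $0$ and $1$. Computing the area between two curves in both coordinate systems gives
$$d(g\circ a,g\circ b)^2\le\|a-b\|_1=2\|q_a-q_b\|_1\le2\|q_a-q_b\|_2.\tag{9}$$

Let $\hat q_i$ be the coefficients of $q_a$ in the basis $\sqrt2\sin(\pi is)$. Call the indices $2^j\le i<2^{j+1}$ block $j$, and let $2^{-j}\eta_j$ be the Euclidean norm of the coefficients in this block. Then $\sum_j\eta_j^2\le\sum_ii^2\hat q_i^2\le1$. Let $\tau_r=\tau_r(a)$ be
$$2^{-r/2}+\sum_j2^{-|r-j|/2}\eta_j$$
rounded up to a power of two. Then $\sum_r\tau_r^2\lesssim1$, and $\tau_r$ takes $O(r+1)$ values as $a$ varies.

Fix $r$ and a value $\tau$ of $\tau_r$. The blocks $j\ge r$ have total norm at most $2^{-r}\tau$. A block $j<r$ lies in a ball of radius $2^{-j}2^{(r-j)/2}\tau$ in dimension $2^j$. This ball has a net of mesh $2^{-r}2^{-(r-j)/2}\tau$ with at most $(3\cdot4^{r-j})^{2^j}$ points.

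Take the product of these nets over $j<r$, and then the union over $\tau$. The resulting set has log-cardinality $O(2^r)$ and contains a point within $2\cdot2^{-r}\tau_r(a)$ of each $q_a$. Replace each of its points by a nearest $q_b$, which at most doubles this distance. By (9), we obtain sets $\mathcal T_r$ with $d(g\circ a,\mathcal T_r)\lesssim(2^{-r}\tau_r)^{1/2}$.

When $2^r\ge m$, let $\mathcal T_r$ instead contain all the functions $g\circ a$. The diameter is at most $1$, so (M2) and Hölder's inequality give
$$w_m(v)\lesssim1+\sup_a\sum_{r:\,2^r<m}\tau_r^{1/2}\lesssim(\log em)^{3/4}.\qquad∎$$

## 4 Main Result

We first compare an invariant class with its most complex orbit at a given sample size.

**Theorem 1.** For every nonempty invariant class $F\subset\mathcal D$ and every $m\ge1$,
$$\sup_{f\in F}R_m(\mathcal O(f))\ \le\ R_m(F)\ \lesssim\ (\log em)^{1/4}\sup_{f\in F}R_m(\mathcal O(f)).$$
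The factor is optimal. For $\mathcal V=\{f\in\mathcal D:V_2(f)\le1\}$,
$$R_m(\mathcal V)\asymp\frac{\log em}{\sqrt m},\qquad\sup_{f\in\mathcal V}R_m(\mathcal O(f))\asymp\frac{(\log em)^{3/4}}{\sqrt m}.$$

*Proof.* The first inequality holds by inclusion. For the second, put $a=\sup_{f\in F}\sqrt m\,R_m(\mathcal O(f))$. A sample of $m$ equal points shows that $\|f\|_\infty\lesssim a$ on $F$.

Fix a sample $x_1\le\dots\le x_m$, and choose $L$ with $m\le2^L<2m$. For $f\in F$, let $v=(f(x_1),\dots,f(x_m),0,\dots,0)$, a word of $f$ of length $2^L$. Property 3, subadditivity and (1) give
$$W(v)\lesssim w_{2^L}(v)\le2w_m(v)\lesssim a.$$

Realize the $\gamma_i$ as normalized increments of $B$, so that $\sum_i\gamma_if(x_i)=2^{L/2}X(v)$. Let $e_I$ be the orthonormal Haar functions with $|I|>2^{-L}$. The variables $g_I=X(e_I)$ are standard Gaussian and do not depend on $f$. Give each such $I$ the mass $\mu(\{I\})=|I|$, so that $\mu$ has total mass $L$. Since $|\langle v,e_I\rangle|\le|I|\,s_I(v)$, the Haar expansion gives
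$$|X(v)|\le\|f\|_\infty|B_1|+\int s_I(v)\,|g_I|\,d\mu(I).$$

By Lemma 1, every set $E$ of intervals satisfies
$$\int_Es_I(v)\,d\mu\le\int_0^\infty\min\{\mu(E),K(a/A)^{4/3}\}\,dA\lesssim a\,\mu(E)^{1/4}.$$
Apply this to $E_t=\{I:|g_I|>t\}$ and integrate over $t$. The resulting bound does not depend on $f$. By Jensen's inequality,
$$\mathbb E\sup_{f\in F}|X(v)|\lesssim a+a\int_0^\infty\big(L\,\mathbb P(|\gamma_1|>t)\big)^{1/4}dt\lesssim a(1+L)^{1/4}.$$
This proves the second inequality.

For $\mathcal V$, Lemma 3 and (1) give the upper bound for orbits. By the inequality just proved, both stated orders follow once we show $R_m(\mathcal V)\gtrsim\log(em)/\sqrt m$. We may assume $m\ge4$.

Let $\Lambda_I$ be the symmetric tent function of height $1$ on a dyadic interval $I$. For signs $\theta=(\theta_I)$, define
$$\phi_\theta=\sum_{I:\,|I|\ge4/m}\theta_I\sqrt{|I|}\,\Lambda_I,\qquad f_\theta(x)=\phi_\theta(\lfloor mx\rfloor/m)\,\mathbf 1_{[0,1)}(x).$$
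We have
$$|\phi_\theta(x)-\phi_\theta(x')|\le2\sum_{l\ge0}\min\{2^{-l/2},2^{l/2}|x-x'|\}\lesssim\sqrt{|x-x'|}.$$
Since $\phi_\theta(0)=\phi_\theta(1)=0$, this gives $V_2(f_\theta)\lesssim1$.

Take $x_i=(i-1)/m$. At least $m|I|/4$ sample points satisfy $\Lambda_I(x_i)\ge1/2$. Khintchine's inequality yields
$$\mathbb E\max_\theta\sum_i\varepsilon_if_\theta(x_i)=\sum_I\sqrt{|I|}\;\mathbb E\Big|\sum_i\varepsilon_i\Lambda_I(x_i)\Big|\gtrsim\sqrt m\sum_I|I|\gtrsim\sqrt m\log(em).\tag{10}$$
This is the required lower bound. ∎

**Theorem 2.** There is a universal $K$ such that, for every $C>0$, the following hold.

1. Every $C$-admissible class is contained in $\mathcal B(KC)$. Conversely, $\mathcal B(C)$ is a union of $KC$-admissible classes.
2. For all $m,p\ge1$,
$$R_m\big({\rm GAM}_p(\mathcal B(C))\big)\asymp C\min\Bigg\{1,\sqrt{\frac{\log p+\sqrt{\log (em)}}{m}}\Bigg\}.$$

*Proof.* Let $F$ be a class whose members are bounded by $b$. On any sample, the Gaussian supremum over ${\rm GAM}_p(F)$ equals $\max_jZ_j$, where $Z_j=\sup_{f\in F}|\sum_i\gamma_if(x_{ij})|$. Each $Z_j$ is a $b\sqrt m$-Lipschitz function of $\gamma$. Gaussian concentration gives $\mathbb E\max_j(Z_j-\mathbb EZ_j)\le b\sqrt{2m\log p}$. By Property 2,
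$$R_m({\rm GAM}_p(F))\lesssim R_m(F)+b\sqrt{\log p/m}.\tag{11}$$

If $F$ is $C$-admissible and $f\in F$, then $R_m(\mathcal O(f))\le C/\sqrt m$ for all $m$. So ${\rm BrV}(f)\lesssim C$ by (1). Conversely, if $f\in\mathcal B(C)$, then (1), (11) and Property 1 show that $\mathcal O(f)$ is $KC$-admissible. This proves part 1.

For part 2, scale to $C=1$. Theorem 1 and (1) give $R_m(\mathcal B(1))\lesssim(\log em)^{1/4}/\sqrt m$. The upper bound follows from (11) and the fact that all the predictors are bounded by $1/2$.

For the lower bound, consider the functions $f_\theta$ above. Every word of $f_\theta$ is obtained from $v=(\phi_\theta(i/m))_{i=0}^m$ by deleting or repeating letters. By (1), Property 3 and Lemma 3,
$${\rm BrV}(f_\theta)\lesssim W(v)\lesssim w_{m+1}(v)\lesssim(\log em)^{3/4}.$$
Dividing (10) by this bound shows
$$R_m({\rm GAM}_p(\mathcal B(1)))\ge R_m(\mathcal B(1))\gtrsim(\log em)^{1/4}/\sqrt m.$$
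For $m<4$, the same holds because $\frac12\mathbf 1_{[1,2)}\in\mathcal B(1)$.

Finally, there are at least $e^{m/8}$ vectors in $\{0,1\}^m$ at pairwise Hamming distance at least $m/4$ (Massart, 2007, Lemma 4.7). Use $\min\{p,\lceil e^{m/8}\rceil\}$ of them as columns of the data matrix. Sudakov's inequality (Ledoux and Talagrand, 1991), applied to the predictors $\frac12\mathbf 1_{[1,2)}(x_j)$, gives
$$R_m({\rm GAM}_p(\mathcal B(1)))\asymp G_m({\rm GAM}_p(\mathcal B(1)))\gtrsim\min\{1,\sqrt{\log p/m}\}.$$
The larger of the two lower bounds has the claimed order. ∎

The extra term cannot be avoided by letting the comparison constant depend on the competing penalty.

**Corollary 1.** Let $F\subset\mathcal D$ satisfy $R_m(F)=O(m^{-1/2})$. Then some admissible class is contained in no scalar multiple of $F$.

*Proof.* The class $\tilde F=\{tf:|t|\le1,\ f\in F\}$ has the same complexity as $F$. By Theorem 2, for each $n\ge1$ there is $f_n\in\mathcal B(1)\setminus4^n\tilde F$. Let $F'=\bigcup_n\mathcal O(2^{-n}f_n)$. It is uniformly bounded, and
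$$R_m(F')\le\sum_n2^{-n}R_m(\mathcal O(f_n))\lesssim m^{-1/2}.$$
By (11), $F'$ is admissible. If $F'\subset tF$, then $f_n\in4^n\tilde F$ once $2^n\ge|t|$, a contradiction. ∎

The standard Rademacher bound and the contraction lemma (Shalev-Shwartz and Ben-David, 2014, Theorem 26.5 and Lemma 26.9) turn Theorem 2 into a generalization bound.

**Corollary 2.** Let $(\mathbf x,y)$ and $(\mathbf x_i,y_i)_{i\le m}$ be i.i.d. Suppose each $\ell(\cdot,y)$ is $\kappa$-Lipschitz and $|\ell|\le b$. With probability at least $1-\delta$, every $h\in{\rm GAM}_p(\mathcal B(C))$ satisfies
$$\mathbb E\,\ell(h(\mathbf x),y)\le\frac1m\sum_i\ell(h(\mathbf x_i),y_i)+K\kappa C\sqrt{\frac{\log p+\sqrt{\log (em)}}m}+b\sqrt{\frac{2\log(2/\delta)}m}.$$

By part 1 of Theorem 2, after enlarging $K$, this one event covers all $C$-admissible classes at once. The invariant regularizer may thus be chosen among them after seeing the data, and separately for each variable.

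## 5 Discussion

### 5.1 Related Work

The technical lemma of Matsushima (2018) shows that, on a sample, the unit TV ball is the absolutely convex hull of the interval indicators of height $1/2$. These form a single orbit, so the first inequality of Theorem 1 is an equality for TV. Theorem 1 determines how far any other invariant class can depart from this.

There is further work on TV-type additive models (Petersen, Witten and Simon, 2016; Sadhanala and Tibshirani, 2019) and on the related ensembles of trees and stumps (Ki and Guntuboyina, 2026; da Cunha, Larsen and Zou, 2026). It analyzes particular penalties or base classes. We know of no earlier result that determines the complexity of all admissible classes together.

The closest positive result is due to Dudley (1992), who proved that balls of $q$-variation are uniform Donsker classes for $q<2$. Young's (1936) inequality and (11) make these balls admissible, so each lies in some $\mathcal B(C)$. Each still charges order $k^{1/q}$ for $k$ unit bumps, where Brownian variation charges order $\sqrt k$. At the endpoint $q=2$, Qian (1998) showed that the squared $2$-variation of the empirical distribution process has order $\log\log m$. That quantity differs from the complexity of $\mathcal V$ and of its orbits in Theorem 1.

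Frosini and Landi (2009) construct invariant norms by maximizing a Stieltjes integral over reparametrizations of a fixed smooth function. Brownian variation uses a Brownian path in place of that function and takes the expectation. Our question is also a learning-theoretic analogue of the one studied by Goffman and Waterman (1968), who characterized the continuous functions whose Fourier series converge after every change of variable.

The exponent $3/4$ comes from planar matching. Lemma 3 is an adaptation of known upper bounds, as noted there. Perturbing a curve at many scales, and stopping where its slope becomes too large, is an idea from matching lower bounds (Ajtai, Komlós and Tusnády, 1984; Shor, 1986). The new element in Lemmas 1 and 2 is that the function is arbitrary, so its oscillations may be sparse and irregular in both position and scale. This generality is what allows Theorem 1 to cover every invariant class.

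### 5.2 Tightness

The term $\sqrt{\log m}$ also appears in the excess risk of every proper learning algorithm, by a standard reduction. Let $H={\rm GAM}_p(\mathcal B(2))$. Its members take values in $[-1,1]$, so their hinge loss for $y=\pm1$ is $1-yh(\mathbf x)$. Put $r(k)=kR_k(H)$ and $N=8m$. By (2) and the symmetry of $H$, there are points $\mathbf x_1,\dots,\mathbf x_N$ with
$$\mathbb E\sup_{h\in H}\sum_{i=1}^N\varepsilon_ih(\mathbf x_i)\ge\tfrac32r(m).$$

Let the data distribution be uniform on the pairs $(\mathbf x_i,\varepsilon_i)$. Suppose an algorithm returns $\hat h\in H$ from $m$ draws, and let $J$ be the set of drawn indices. Given $J$, the output is independent of the signs outside $J$. Hence $\mathbb E\sum_{i\le N}\varepsilon_i\hat h(\mathbf x_i)\le r(m)$. For some choice of signs, the expected excess risk is therefore at least
$$\frac{r(m)}{2N}=\frac{R_m(H)}{16}.$$
Empirical risk minimization attains this order. So Theorem 2 gives the minimax excess hinge risk of proper agnostic learning, in both $m$ and $p$. We do not know whether an algorithm that predicts outside $H$ can remove the $\sqrt{\log m}$ term.
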